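\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{ALemma}{Lemma}
\renewcommand{\theALemma}{A.\arabic{ALemma}}

\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\icx}{\preceq_{icx}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\centerline{\Large\bf When does dependence reduce waiting in a multi-server queue?}
\vspace{1cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
In a single server queue, positive dependence between a service requirement and an adjacent inter-arrival time reduces the waiting time. We study the same question for a stable first-come-first-served queue with $s\geq2$ servers, i.i.d.\ input pairs and general marginals.
For dependence on the subsequent inter-arrival time, the waiting time is smaller than under independence, in increasing convex order, if each event $\{B>b\}$ for the service requirement $B$ is nonpositively correlated with the number of arrivals in every later time interval. This condition is also necessary if the ordering is to survive increasing transformations of $B$ and mixing with independent customers.
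For dependence on the preceding inter-arrival time, positive quadrant dependence gives the same ordering if the renewal density is nondecreasing. If arbitrarily short inter-arrival times are possible, no other arrival laws have this property, and Poisson arrivals are then the only ones for which stochastically increasing dependence never increases the mean waiting time in either model.

\vspace{0.8cm}

\section{Introduction}

We consider a queue with $s$ identical servers that take customers in order of arrival (FCFS). The arrivals form a renewal process and the service requirements are i.i.d., but each service requirement $B$ is paired with an inter-arrival time $A$ on which it may depend. In the \emph{forward model} $A$ is the interval that follows the customer's arrival. This describes a dispatcher who pauses after a large job. In the \emph{backward model} $A$ is the interval that precedes it, as when work accumulates between collections. We ask when the steady-state waiting time $W$ is smaller than the waiting time $W^0$ in the ordinary $GI/GI/s$ queue with the same marginals. The answer tells us whether it is safe to ignore the dependence when choosing the number of servers.

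For one server the matter is well understood. Badila, Boxma and Resing \cite{BBR} solve the forward model for bivariate matrix-exponential pairs. For mixed Erlang pairs they show that positive dependence lowers the waiting time and, under a symmetry assumption, that negative dependence raises it. Since the means differ, the order concerned is the increasing convex order. Other single server comparisons are due to Niu \cite{Niu}, Chao \cite{Chao} and M\"uller \cite{Muller}. In particular, positive quadrant dependence suffices. A backward model is solved in \cite{BBC}, and \cite{Buchholz,Dimitriou} are more recent studies of single server queues with dependent pairs.

These comparisons rest on the fact that the single server waiting time is a maximum of partial sums. With two or more servers it is built from both maxima and minima, and it is no longer convex in the input. Even for independent input, more variability need not mean more waiting; see Whitt \cite{Whitt} and the counterexamples of Ross and Wolff discussed there. We know of no earlier ordering of multi-server waiting times under dependence between service and inter-arrival times. The dependence in the multi-server model of \cite{BTZ} is of another kind, namely between the servers.

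The \emph{main contributions} are as follows.

(i) In the forward model, let $N(I)$ count the arrivals in a time interval $I$ after customer $0$. If
\begin{equation}\label{crit}
\cov\big(1_{\{B_0>b\}},N(I)\big)\leq0\qquad\text{for all $b$ and all bounded intervals }I\subset(0,\infty),
\end{equation}
then $W$ is smaller than $W^0$ in increasing convex order, for every $s$. The opposite inequality gives the opposite ordering (Theorem \ref{forward}). No assumption is made on the shape of the marginals. This follows from a finite-horizon comparison in which the arrivals may react to all earlier service requirements (Theorem \ref{general}).

(ii) For each $s\geq2$, condition \eqref{crit} is necessary if the ordering is to persist when $B$ is transformed by an increasing function and independent customers are mixed in (Theorem \ref{convforward}). For Poisson arrivals, \eqref{crit} says that $\prob(B>b\mid A>a)$ is nondecreasing in $a$. Positive quadrant dependence is then \emph{not} enough.

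(iii) In the backward model, positive quadrant dependence does suffice, for every $s$, if the renewal density is nondecreasing (Theorem \ref{backward}). For $s\geq2$ and inter-arrival laws whose support contains $0$, this condition on the arrivals is necessary (Theorem \ref{convbackward}).

(iv) Among such inter-arrival laws, and for $s\geq2$, the exponential is the only one for which stochastically increasing dependence never increases $\mean W$ in either model (Corollary \ref{poisson}).

The main tool is Lemma \ref{key}. When later service requirements are i.i.d., the expected cost of keeping one server occupied a little longer increases if customers are added. We prove this by letting that one server work last-come-first-served. The argument needs independent input after the customer under study. Our comparisons are therefore always with the independent queue, and we do not order two dependent queues.

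Section \ref{S2} describes the model and proves the main lemma. Section \ref{S3} contains the ordering results and Section \ref{S4} their converses. Section \ref{S5} gives corollaries and examples, including those of \cite{BBR}. Three auxiliary lemmas are proved in the Appendix.

\section{Model description and the marginal cost of work}\label{S2}

Customer $n$ arrives at time $t_n$, with $t_0=0$, and has service requirement $B_n\geq0$. We assume $A_n:=t_{n+1}-t_n>0$. There are $s\geq1$ servers of unit speed. Let $r_1,\dots,r_s$ be the \emph{availability times} at which they finish the customers before $n$. Customer $n$ starts service at
\[
\sigma_n=\max\big(t_n,\min_i r_i\big),
\]
and a smallest $r_i$ is replaced by $\sigma_n+B_n$. The waiting time is $W_n=\sigma_n-t_n$. This is the recursion of Kiefer and Wolfowitz \cite{KW}. Induction on the sorted vector of availability times gives the familiar property:

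\smallskip
(M) \emph{No start time decreases if availability times are increased or customers are added.}
\smallskip

In the forward model the pairs $(A_n,B_n)$ are i.i.d., and in the backward model the pairs $(A_{n-1},B_n)$ are. A generic pair is $(A,B)$, with marginal laws $\nu$ and $\mu$. The model is \emph{stable} if $\mean B<s\,\mean A<\infty$. Starting from an empty system, $W_n$ then increases stochastically to a finite limit $W$ (Loynes \cite{Loynes}).

The \emph{independent version} of a queue has the same arrivals, with the $B_n$ replaced by i.i.d.\ variables $B_n'$ of law $\mu$ that are independent of everything else. Its quantities carry a superscript $0$. We write $W\icx W^0$ if $\mean(W-y)^+\leq\mean(W^0-y)^+$ for all $y\geq0$, infinite values being allowed. Equivalently, $\mean\varphi(W)\leq\mean\varphi(W^0)$ for all increasing convex $\varphi$.

\medskip
\paragraph{\textbf{The marginal cost of work:}}
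Fix $y\geq0$. Consider a finite deterministic set $\xi\subset\mathbb R$ of arrival epochs, and initial availability times $r\in\mathbb R^s$. The customers $t\in\xi$ have i.i.d.\ service requirements of law $\mu$ and start times $\sigma_t$. Put
\[
\Phi(r,\xi)=\mean\sum_{t\in\xi}(\sigma_t-t-y)^+ .
\]
Server 1 first looks for a waiting customer at $\tau_1=r_1$. If it finds one, it serves that customer and looks again at the completion time $\tau_2$, and so on. Let $Q_i$ be the number of waiting customers that it finds at $\tau_i$. Its \emph{run} consists of the $K$ customers served before it first finds nobody. If events coincide during the run, we let arrivals and the other servers act first. This convention does not affect start times.

Under FCFS the waiting customers are the $Q_i$ most recent arrivals. So the customer taken at $\tau_i$ has waited more than $y$ exactly when $Q_i>|\xi\cap[\tau_i-y,\tau_i]|$. The expected number of such customers in the run is
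\begin{equation}\label{defD}
D(r,\xi)=\mean\sum_{i=1}^K1\big\{Q_i>|\xi\cap[\tau_i-y,\tau_i]|\big\}.
\end{equation}
The next lemma is the usual sample path derivative of perturbation analysis (cf.\ \cite{FuHu}). We write $e_1=(1,0,\dots,0)$.

\begin{Lemma}\label{deriv}
For $b\geq0$, $\ \Phi(r+be_1,\xi)-\Phi(r,\xi)=\int_0^bD(r+ve_1,\xi)\dd v$. The identity also holds path-wise, without the expectations.
\end{Lemma}

\begin{proof}
Fix the service requirements. Each start time is a continuous, piecewise linear function of $r_1$. Each event occurs at an availability time or an arrival epoch, plus a sum of service requirements. Hence, outside a finite set of values of $r_1$, none of $\tau_1,\dots,\tau_{K+1}$ coincides with an arrival epoch, an arrival epoch plus $y$, or an event at another server.

At such a value, a small change of $r_1$ preserves the order of events. It moves the start times in the run by the same amount. It moves no other start time, because the other servers start only at arrival epochs or when they themselves become free, and server 1 next starts at an arrival epoch. The derivative of $\sum_t(\sigma_t-t-y)^+$ is thus the sum in \eqref{defD}. Integrate over $r_1$ and take expectations.
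\end{proof}

\begin{Lemma}\label{key}
If $\xi\subset\xi'$, $r_1=r_1'$ and $r_j\leq r_j'$ for $j\geq2$, then $D(r,\xi)\leq D(r',\xi')$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a change of discipline.}
Consider an auxiliary system in which servers $2,\dots,s$ take the earliest waiting customer and use that customer's own service requirement. Server 1 takes the \emph{latest} waiting customer during its run, and draws its service durations from a separate i.i.d.\ sequence of law $\mu$.

In both the original and the auxiliary system, each service that starts has a duration of law $\mu$, independent of the durations of all services started before it. The number of waiting customers and the completion times evolve by the same rule from $\xi$, $r$ and these durations, whoever is selected. Therefore $\big(K,(\tau_i,Q_i)_{i\leq K}\big)$ has the same law in both systems. (This is the classical invariance of the queue length under the order of service; cf.\ \cite{Kingman}.) We may thus evaluate \eqref{defD} in the auxiliary system. There the $\tau_i$ are defined for all $i$ and do not depend on $\xi$ or $r_2,\dots,r_s$.

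\emph{Step 2: a stack.}
Put each arriving customer on top of a stack. At each $\tau_i$ remove the top entry, if there is one. Nothing else is ever removed. Let $L_i$ be the content just before the $i$th removal. Call the FCFS queue with servers $2,\dots,s$, fed only by the customers in $L_i$, the \emph{$L_i$-queue}. For $s=1$ it serves nobody.

We claim that, for $i\leq K+1$, servers $2,\dots,s$ behave up to time $\tau_i$ as in the $L_i$-queue, and that the customers found waiting by server 1 are those waiting in the $L_i$-queue at $\tau_i$. This is clear for $i=1$. Suppose it holds for some $i\leq K$. The waiting customers form a nonempty top segment of $L_i$, so server 1 takes the top entry. That customer is the last one in the $L_i$-queue and has not started service there. Deleting it changes nothing that the other servers have done. From then until $\tau_{i+1}$ they serve the remaining customers and the new arrivals in FCFS order. This proves the claim for $i+1$.

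\emph{Step 3: comparison.}
Run the auxiliary systems for $(r,\xi)$ and $(r',\xi')$ with the same $\tau_i$, and with the same requirements for common customers. Then $L_i\subset L_i'$ for all $i$. Indeed, arrivals preserve the inclusion. So does a removal, because the top of the larger stack is either the top of the smaller one or does not belong to it.

Let $i\leq K$, and assume inductively that $i-1\leq K'$. Let $t$ be the earliest customer waiting in the $L_i$-queue at $\tau_i$. By (M), $t$ is also waiting in the $L_i'$-queue, and hence so is every entry above it. In particular $i\leq K'$.

Customer $t$ has been in both stacks since its arrival, and both have undergone the same number of removals since then. Counting the entries from $t$ upwards, we obtain
\begin{equation}\label{count}
Q_i'\geq Q_i+\big|(\xi'\setminus\xi)\cap[t,\tau_i]\big| .
\end{equation}
Suppose that $Q_i>|\xi\cap[\tau_i-y,\tau_i]|$. Since $Q_i\leq|\xi\cap[t,\tau_i]|$, we have $t<\tau_i-y$. Then \eqref{count} gives $Q_i'>|\xi'\cap[\tau_i-y,\tau_i]|$. So every index counted in \eqref{defD} for the smaller system is also counted for the larger one.
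\end{proof}

\section{Ordering of the waiting times}\label{S3}

We first allow an arbitrary joint law of arrivals and service requirements, in which each $B_n$ has law $\mu$ with finite mean. The system is initially empty. For a horizon $T$, let $N_T=\#\{n\geq0:t_n\leq T\}$ and
\[
C_T=\sum_{n<N_T}(W_n-y)^+ .
\]
We assume that
\begin{equation}\label{mom}
\mean\Big[N_T^2+N_T\sum_{n<N_T}B_n\Big]<\infty .
\end{equation}
This holds in the forward and backward models. There $N_T$ has all moments, and $N_T\leq1+\tilde N_T$, where $\tilde N_T$ is the count obtained by deleting the inter-arrival time paired with $B_n$. As $\tilde N_T$ is independent of $B_n$ and distributed as $N_T$, the second term has mean at most $\mean B\,\mean(N_T+1)^2$.

Let $C_T^{(n)}$ be the cost when customers $0,\dots,n-1$ keep their own requirements and each later customer $k$ has requirement $B_k'$. Then $C_T^{(0)}=C_T^0$, and $C_T^{(n)}=C_T$ for $n\geq N_T$. All these costs are at most $N_T\sum_{k<N_T}(B_k+B_k')$, so $\mean C_T^{(n)}\to\mean C_T$.

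Put $\xi_n=\{t_{n+1},t_{n+2},\dots\}$. Let $r^{(n)}$ consist of $\sigma_n$, followed by the availability times of the $s-1$ servers not chosen by customer $n$. The costs $C_T^{(n+1)}$ and $C_T^{(n)}$ differ only through the requirement of customer $n$, and in both the later customers have independent requirements. Lemma \ref{deriv} therefore gives
\begin{equation}\label{step}
\mean C_T^{(n+1)}-\mean C_T^{(n)}=\int_0^\infty\mean\Big[\big(1_{\{B_n>v\}}-\prob(B>v)\big)\,D\big(r^{(n)}+ve_1,\ \xi_n\cap[0,T]\big)\Big]\dd v .
\end{equation}
We call one point process law \emph{thinner} than another if the two processes can be realized so that the first is almost surely a subset of the second.

\begin{Theorem}\label{general}
Assume \eqref{mom}. Let $t_0,\dots,t_n,B_0,\dots,B_{n-1}$ be measurable with respect to a $\sigma$-field $\mathcal F_n$ that is independent of $B_n$. Suppose that, for every $n$ and every $b$ with $\prob(B>b)>0$, the law of $\xi_n$ given $\mathcal F_n$ and $\{B_n>b\}$ is almost surely thinner than its law given $\mathcal F_n$. Then, for every $s$ and $y$,
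\[
\mean C_T\leq\mean C_T^0 .
\]
If instead the second law is always thinner than the first, the inequality is reversed.
\end{Theorem}

\begin{proof}
Condition on $\mathcal F_n$ in \eqref{step}. The vector $r^{(n)}$ is then fixed. The integrand becomes $\prob(B>v)$ times the difference of the means of $D$ under the two laws of $\xi_n$. Lemma \ref{key} gives its sign. Now sum over $n$.
\end{proof}

We return to renewal arrivals. Put $U=\sum_{n\geq0}\nu^{*n}$ and $H=\nu*U$, so that $H(I)=\mean N(I)$ for $I\subset(0,\infty)$. A density of $H$ is called the \emph{renewal density}. Let $\nu_b$ be the law of $A$ given $B>b$. In the forward model, the covariance in \eqref{crit} is $R_b(I)$, where
\begin{equation}\label{defR}
R_b=\prob(B>b)\,(\nu_b-\nu)*U ,
\end{equation}
with $R_b=0$ if $\prob(B>b)=0$. So \eqref{crit} compares only the mean measures of two renewal processes. For renewal processes this already yields the coupling that Theorem \ref{general} needs.

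\begin{Theorem}\label{forward}
Consider a stable forward model with any number of servers. If $R_b\leq0$ for all $b$, then $W\icx W^0$. If $R_b\geq0$ for all $b$, then $W^0\icx W$.
\end{Theorem}

\begin{proof}
Let $\mathcal F_n$ be generated by the pairs with index below $n$. Given $\mathcal F_n$, the set $\xi_n-t_n$ is a renewal process whose first point has law $\nu$. Conditioning also on $B_n>b$ only changes that law to $\nu_b$. By \eqref{defR} and Lemma \ref{rost} in the Appendix, the relevant hypothesis of Theorem \ref{general} holds. Divide its conclusion by $T$ and let $T\to\infty$, using Lemma \ref{limit}.
\end{proof}

Recall that $(A,B)$ is \emph{positively quadrant dependent} (PQD) if $\prob(A>a,B>b)\geq\prob(A>a)\prob(B>b)$ for all $a,b$. It is \emph{negatively quadrant dependent} (NQD) if the reverse inequality always holds.

\begin{Theorem}\label{backward}
Consider a stable backward model with any number of servers, and suppose that the arrivals have a nondecreasing renewal density. If $(A,B)$ is PQD, then $W\icx W^0$. If it is NQD, then $W^0\icx W$.
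\end{Theorem}

\begin{proof}
For $n=0$, \eqref{step} vanishes. For $n\geq1$, condition on the arrival epochs and requirements of customers $0,\dots,n-1$. Let $r_1\leq\dots\leq r_s$ be the availability times that they leave. The set $\xi=\xi_n-t_n$ is a renewal process, independent of this past and of $(A_{n-1},B_n)$. The conditional integrand in \eqref{step} is thus
\[
\cov\big(1_{\{B>v\}},k(t_{n-1}+A)\big),
\]
where $k$ is the bounded function
\[
k(x)=\mean D\big((\max(x,r_1)+v,\,r_2,\dots,r_s),\ (x+\xi)\cap[0,T]\big),\qquad x\geq0.
\]
We show that $k$ is nonincreasing.

Let $x<x'\leq r_1$. The availability times in $k(x)$ and $k(x')$ agree. Let $u$ be the renewal density, extended by zero to the negative axis. The processes $x+\xi$ and $x'+\xi$ have mean densities $u(\cdot-x)\geq u(\cdot-x')$. By Lemma \ref{rost} the second is thinner, and Lemma \ref{key} gives $k(x')\leq k(x)$.

Now let $r_1\leq x<x'$ and $d=x'-x$. Shifting time by $d$ and using Lemma \ref{key}, we get
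\[
k(x')=\mean D\big((x+v,\,r_2-d,\dots,r_s-d),\ (x+\xi)\cap(-\infty,T-d]\big)\leq k(x).
\]

Under PQD, $\nu_v$ is stochastically larger than $\nu$, so the covariance is nonpositive. Under NQD it is nonnegative. Sum \eqref{step} over $n$ and apply Lemma \ref{limit}.
\end{proof}

\section{Necessity of the conditions}\label{S4}

Throughout this section $s\geq2$ and $\mean A<\infty$. Both converses use a queue in which most customers bring no work.

Fix $0<\ell<b_1<b_2$. Independently of everything else, each customer is \emph{short} with probability $p$, \emph{long} with probability $q$, and \emph{null} otherwise. A null customer has requirement $0$ and a short one has requirement $\ell$. If customer $n$ is long, its requirement is $S_n\in\{b_1,b_2\}$, where $S_n$ is paired with an adjacent inter-arrival time. In the independent version the $S_n$ are independent of the arrivals. We index the customers by $\mathbb Z$.

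For a finite set $J\subset\mathbb Z\setminus\{0\}$, let the customers in $J$ be short, let customer $0$ have requirement $v$, and let all others be null. Let $K_v(J)$ be the length of the run that the server of customer $0$ begins on completing that customer. Put
\[
Y(J)=\int_{b_1}^{b_2}K_v(J)\dd v,\qquad \Delta Y(J)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}Y(J').
\]
By Lemma \ref{deriv} with $y=0$, $Y(J)$ is the total extra waiting caused by raising $v$ from $b_1$ to $b_2$. It is a function of the arrival epochs. Lemma \ref{expansion} shows that, for small $p$ and as $q\downarrow0$,
\begin{equation}\label{series}
\mean W-\mean W^0=q\sum_{m\geq0}\kappa_mp^m+O(q^2),\qquad
\kappa_m=\sum_{|J|=m}\cov\big(1_{\{S_0=b_2\}},\Delta Y(J)\big).
\end{equation}
Choosing first $p$ and then $q$ small, we obtain a stable queue in which $\mean W-\mean W^0$ has the sign of the first nonzero $\kappa_m$.

A nonempty run requires the other $s-1$ servers to be busy. Hence
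\begin{equation}\label{vanish}
K_v(J)=0\qquad\text{if }|J|<s-1 .
\end{equation}
Let $|J|=s-1$ and $v>\ell$. Then neither customer $0$ nor any member of $J$ waits. Apart from finitely many $v$, the run is empty unless all members of $J$ arrive in $(v-\ell,v)$. In that case it consists of the null customers who arrive after the last of them and before $v$. Grouping the sets $J$ by their first member gives, for almost every $v>\ell$,
\begin{equation}\label{sumK}
\sum_{|J|=s-1}K_v(J)=\sum_{i\geq1}1_{\{0<v-t_i<\ell\}}\binom{N((t_i,v))}{s-1}.
\end{equation}
Averaging the $i$th term over $A_i,A_{i+1},\dots$ turns it into $g(v-t_i)$, where
\[
g(x)=1_{\{0<x<\ell\}}\ \mean\binom{N((0,x))}{s-1}.
\]
Let $a_*$ be the left endpoint of the support of $\nu$. The function $g$ is bounded, and it is positive exactly on $((s-1)a_*,\ell)$.

\medskip
Condition \eqref{crit} is preserved when the law of $(A,B)$ is replaced by
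\begin{equation}\label{mix}
q\,\mathrm{Law}\big(A,f(B)\big)+(1-q)\,\nu\otimes\mu',
\end{equation}
where $f\geq0$ is nondecreasing, $0<q\leq1$, and $\mu'$ is a law on $[0,\infty)$. This operation changes the scale of the service requirements and mixes in independent customers, leaving the arrival process as it was.

\begin{Theorem}\label{convforward}
Fix $s\geq2$ and a pair $(A,B)$. In the forward model the following are equivalent:
\begin{itemize}
\item[a)] $R_b\leq0$ for all $b$;
\item[b)] $W\icx W^0$ for every stable input law of the form \eqref{mix};
\item[c)] $\mean W\leq\mean W^0$ for every such law with bounded service requirements.
\end{itemize}
The same holds with all three inequalities reversed.
\end{Theorem}

\begin{proof}
Theorem \ref{forward} shows that a) implies b), which implies c).

Suppose that $R_b(I)>0$ for some $b$ and some bounded interval $I$. Moving the endpoints slightly, we may take $I=(u_1,u_2)$, where $u_1>0$ and neither endpoint is an atom of $R_b$. Choose $\delta>0$ such that $R_b(I+x)>0$ for $0\leq x\leq\delta$. Put
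\[
\ell=(s-1)a_*+\delta,\qquad b_1=u_1+\ell,\qquad b_2=u_2+\ell .
\]
Let $S_n=b_2$ if $B_n>b$, and $S_n=b_1$ otherwise. The resulting input has the form \eqref{mix}.

By \eqref{vanish}, $\kappa_m=0$ for $m<s-1$, and $\Delta Y(J)=Y(J)$ for $|J|=s-1$. Then \eqref{sumK} gives
\[
\kappa_{s-1}=\int_{b_1}^{b_2}\!\int g(v-t)\,R_b({\rm d}t)\dd v=\int_{\ell-\delta}^{\ell}g(x)\,R_b(I+\ell-x)\dd x>0 .
\]
By \eqref{series}, c) fails. For the reversed statement, start from an interval with $R_b(I)<0$.
\end{proof}

We say that $B$ is \emph{stochastically increasing} in $A$ if $\prob(B>b\mid A=a)$ is nondecreasing in $a$ for every $b$. This implies PQD.

\begin{Theorem}\label{convbackward}
Fix $s\geq2$ and an inter-arrival law $\nu$ whose support contains $0$. For stable backward models with this inter-arrival law, the following are equivalent:
\begin{itemize}
\item[a)] the arrivals have a nondecreasing renewal density;
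\item[b)] $W\icx W^0$ whenever $(A,B)$ is PQD;
\item[c)] $\mean W\leq\mean W^0$ whenever $B$ is bounded and stochastically increasing in $A$.
\end{itemize}
\end{Theorem}

\begin{proof}
In view of Theorem \ref{backward}, it remains to derive a) from c). Take $\ell$ with $\prob(A>\ell)>0$, and any $b_2>b_1>2s\ell$. Let $S_n=b_2$ if $A_{n-1}>\ell$, and $S_n=b_1$ otherwise. The resulting service requirement is stochastically increasing in the preceding inter-arrival time. We compute $\kappa_m$ for $m\leq2s-1$.

Let $|J|\leq2s-1$, and let $J_-$ and $J_+$ be its negative and positive members. Let $w$ be the waiting time of customer $0$, which is determined by $J_-$ and the earlier arrival epochs. We claim that
\begin{equation}\label{shift}
K_v(J)=K_{v+w}(J_+),\qquad v\geq b_1 .
\end{equation}
In both systems customer $0$ leaves at time $v+w$. In both, the work of short customers is processed at rate at least one whenever there is any, since $s\geq2$. That work is therefore at most the workload of a single server fed by $J$ alone. This workload vanishes at some time in $[0,2s\ell)$. At that time both systems contain only customer $0$, and from then on they coincide. This proves \eqref{shift}.

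Put $Z(J)=Y(J)-Y(J_+)$. The term $Y(J_+)$ depends only on $A_0,A_1,\dots$, so it contributes nothing to the covariances in \eqref{series}. By \eqref{shift} and \eqref{vanish}, $Z(J)=0$ unless $w>0$ and $|J_+|\geq s-1$. Since $w>0$ requires $|J_-|\geq s$, only the case $|J_-|=s$, $|J_+|=s-1$ remains. Thus $\kappa_m=0$ for $m<2s-1$.

In the remaining case $\Delta Z(J)=Z(J)$ and $w=(t_{\min J}+\ell)^+$. If $w>0$, then $A_{-1}<\ell$ and $S_0=b_1$. Consequently
\[
\cov\big(1_{\{S_0=b_2\}},Z(J)\big)=-\prob(A>\ell)\,\mean Z(J).
\]
Let $G=H*g$. Let $\chi(x)$ be the expected number of sets $J_-$ of size $s$ for which $w>x$. The function $\chi$ is bounded, and it is positive on $(0,\ell)$ because $a_*=0$. The arrivals before and after time $0$ are independent, so \eqref{sumK} and \eqref{shift} give
\begin{align*}
\kappa_{2s-1}&=-\prob(A>\ell)\ \mean\sum_{|J_-|=s}\int_{b_1}^{b_2}\big[G(v+w)-G(v)\big]\dd v\\
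&=\prob(A>\ell)\int_0^\ell\chi(x)\big[G(b_1+x)-G(b_2+x)\big]\dd x .
\end{align*}

By c) and \eqref{series}, this is nonpositive. Hence $b\mapsto\int_0^\ell\chi(x)G(b+x)\dd x$ is nondecreasing on $(2s\ell,\infty)$. Up to a positive factor, this function is the convolution of $H$ with a probability density supported in $[-\ell,\ell]$. Letting $\ell\downarrow0$, we see that $H$ is a vague limit on $(0,\infty)$ of measures with nondecreasing densities. Its distributional derivative is then nonnegative, which proves a).
\end{proof}

\section{Consequences and examples}\label{S5}

The variable $B$ is \emph{right-tail increasing} (RTI) in $A$ if $\prob(B>b\mid A>a)$ is nondecreasing in $a$ for every $b$. It is \emph{right-tail decreasing} (RTD) if this probability is nonincreasing in $a$. Stochastic increase implies RTI, and RTI implies PQD \cite{EP}.

\begin{Corollary}\label{dfr}
Consider a stable forward model with any number of servers, in which $A$ has a nonincreasing hazard rate. If $B$ is RTI in $A$, then $W\icx W^0$. If it is RTD, then $W^0\icx W$. For Poisson arrivals, RTI is equivalent to \eqref{crit}.
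\end{Corollary}

\begin{proof}
Let $h$ and $h_b$ be the hazard rates of $\nu$ and $\nu_b$. We have
\[
\prob(B>b\mid A>a)=\prob(B>b)\exp\int_0^a\big(h(t)-h_b(t)\big)\dd t,
\]
so RTI means that $h_b\leq h$ almost everywhere. We use a coupling in the manner of Brown \cite{Brown}. Generate the two renewal processes with first points of law $\nu$ and $\nu_b$ from one unit rate Poisson process in the quadrant. Each accepts a point $(t,z)$ if $z$ is below its current hazard rate. As long as the $\nu_b$-process is a subset of the other, it has the larger age, and hence the smaller hazard rate. So it remains a subset, and $R_b\leq0$. The RTD case is symmetric. Theorem \ref{forward} now applies.

If $\nu$ is exponential with rate $\lambda$, then $U=\delta_0+\lambda\dd t$. In that case $R_b$ has density $\prob(A>t,B>b)\,(h_b(t)-\lambda)$, which gives the last assertion.
\end{proof}

\begin{Corollary}\label{poisson}
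Fix $s\geq2$, and let $\nu$ have finite mean and support containing $0$. Then $\nu$ is exponential if and only if $\mean W\leq\mean W^0$ holds in every stable forward or backward model with inter-arrival law $\nu$ in which $B$ is stochastically increasing in $A$.
\end{Corollary}

\begin{proof}
For exponential $\nu$, use Corollary \ref{dfr} and Theorem \ref{backward}. Conversely, Theorem \ref{convbackward} provides a nondecreasing renewal density. By the elementary renewal theorem it is at most $1/\mean A$. Since $\nu\leq H$, the law $\nu$ has a density $f_A$.

Now apply Theorem \ref{convforward} to the pair $B=A$. All the laws \eqref{mix} are then stochastically increasing, so $\nu_a\leq\nu_a*U\leq H$ whenever $\prob(A>a)>0$. Thus $f_A(t)\leq\prob(A>a)/\mean A$ for almost every $t>a$. Letting $a$ run through the rationals gives $f_A(t)\leq\prob(A>t)/\mean A$ almost everywhere. Both sides integrate to one. They are therefore equal, and $\nu$ is exponential.
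\end{proof}

\noindent\textbf{Examples:}

$\boldsymbol1$. \emph{Erlang's formula as a bound.} Let $A$ and $B$ be exponential with rates $\lambda$ and $\beta$, where $\lambda<s\beta$. Suppose that $B$ is RTI in $A$ in the forward model, or that the pair is PQD in the backward model. With $C$ the Erlang delay probability of the $M/M/s$ queue, we obtain
\[
\mean(W-y)^+\leq\frac{C}{s\beta-\lambda}\,e^{-(s\beta-\lambda)y},\qquad y\geq0 .
\]
This covers the Kibble--Moran bivariate exponential pair considered in \cite{BBR}. There $A$ and $B$ are conditionally independent Erlang variables with a common geometric order $M$. Given $A=a$, the variable $M-1$ is Poisson with mean proportional to $a$, so $B$ is stochastically increasing in $A$.

$\boldsymbol2$. \emph{Collection of work.} In the model of \cite{BBC}, arrivals are Poisson and each brings the work that has accumulated since the previous one. This is a PQD backward model. By Theorem \ref{backward}, its waiting time is dominated by that of the corresponding $M/G/s$ queue, for every $s$ for which it is stable.

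$\boldsymbol3$. \emph{Mixed Erlang pairs.} As in \cite{BBR}, let $M$ take finitely many values, with $\pi_m=\prob(M=m)$. Given $M$, let $A$ be Erlang with order $M$ and rate $\lambda$, and let $B$ be an independent Erlang variable of order $M$. Put $c_m=\cov(1_{\{B>b\}},1_{\{M=m\}})$ and $z=1+\theta/\lambda$. Then
\[
\int e^{-\theta t}R_b({\rm d}t)=\frac{\sum_mc_mz^{-m}}{1-\sum_m\pi_mz^{-m}} .
\]
If $M\in\{1,2\}$, this equals $-c_2/(z+\pi_2)$, with $c_2\geq0$. So $R_b\leq0$, and $W\icx W^0$ in every stable forward model. Giving $B$ the order $3-M$ reverses both signs.

If $M$ is uniform on $\{1,2,3\}$, the transform is $3(c_1z-c_3)/(3z^2+2z+1)$. Its poles are not real, so for $b>0$ the density of $R_b$ is a damped sinusoid. By Theorem \ref{convforward}, for each $s\geq2$ some laws \eqref{mix} built from this pair have $\mean W>\mean W^0$, and others have $\mean W<\mean W^0$. The theorem does not decide the ordering for the unmixed pair.

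$\boldsymbol4$. \emph{Positive dependence that increases waiting.} Let $A$ be exponential with rate $\lambda$ and let $B\in\{0,1\}$, with
\[
\prob(B=1,A>a)=\tfrac12e^{-\lambda a}+\varepsilon\psi(a).
\]
Here $\psi\geq0$ is smooth and nonzero with compact support in $(0,\infty)$, and $\varepsilon>0$ is small. This pair is PQD but not RTI, and \eqref{mix} preserves PQD. So for every $s\geq2$ there is a PQD forward model with Poisson arrivals and $\mean W>\mean W^0$.

For Erlang arrivals of order 2 and rate $\lambda$, even stochastic increase is not enough in the forward model. The renewal density is $\frac\lambda2(1-e^{-2\lambda t})$, while the hazard rate $\lambda^2b/(1+\lambda b)$ exceeds $\lambda/2$ for $\lambda b>1$. With $B=A$, the measure $R_b$ is therefore positive just to the right of such a $b$, and Theorem \ref{convforward} applies. In the backward model with the same arrivals, every stable PQD pair satisfies $W\icx W^0$, because the renewal density is increasing.

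$\boldsymbol5$. \emph{Large jobs that trigger arrivals.} Let the $B_n$ be i.i.d.\ marks of finite mean, drawn at the arrival epochs. Let the arrival intensity be $\lambda+\sum_{t_n<t}k(t-t_n,B_n)$, where $k\geq0$ is bounded and nondecreasing in its second argument. Thinning a common Poisson process shows that the future arrivals increase, as a set, with $B_n$. Condition \eqref{mom} follows by comparison with a linear birth process independent of the marks. Theorem \ref{general} gives $\mean C_T\geq\mean C_T^0$ for all $s$, $y$ and $T$.

\section*{APPENDIX}

The first lemma is a special case of Rost's theorem on stopping distributions \cite{Rost}. We include the short proof.

\begin{ALemma}\label{rost}
Consider two renewal processes with inter-arrival law $\nu$, whose first points have laws $\alpha$ and $\beta$ on $[0,\infty)$. If $\beta*U\leq\alpha*U$, then the second is thinner than the first.
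\end{ALemma}

\begin{proof}
The measure $\gamma=\alpha*U-\beta*U$ is nonnegative and locally finite, and $\alpha+\gamma*\nu=\beta+\gamma$. Let $\pi={\rm d}\beta/{\rm d}(\beta+\gamma)$. Go through the points of the first process, stopping at a point $t$ with probability $\pi(t)$. The mean measure $m$ of the points visited, including the last one, satisfies
\[
m=\alpha+\big((1-\pi)m\big)*\nu .
\]
So does $\beta+\gamma$. The locally finite measure $\eta=|m-\beta-\gamma|$ thus satisfies $\eta\leq\eta*\nu^{*n}$ for all $n$. Since $\nu^{*n}[0,x]\to0$ for every $x$, we get $\eta=0$.

The stopping point therefore has law $\pi m=\beta$. In particular, we stop almost surely. The later gaps are i.i.d.\ and independent of the stopping point. So the points from there on form a copy of the second process.
\end{proof}

\begin{ALemma}\label{limit}
In a stable forward or backward model, $T^{-1}\mean C_T\to\mean(W-y)^+/\mean A$ as $T\to\infty$, whether or not the limit is finite.
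\end{ALemma}

\begin{proof}
Write $\mean C_T=\sum_n\mean[(W_n-y)^+;t_n\leq T]$ and fix $\delta\in(0,1)$. We have $\prob(t_n>T)\to0$ uniformly for $n\leq(1-\delta)T/\mean A$. Truncating $(W_n-y)^+$ at a level $M$ gives
\[
\liminf_{T\to\infty}T^{-1}\mean C_T\geq(1-\delta)\,\mean\min\big((W-y)^+,M\big)/\mean A .
\]
For the upper bound, each term with $n-1\leq(1+\delta)T/\mean A$ is at most $\mean(W-y)^+$. For the other terms we use $W_n\leq\sum_{j<n}B_j$. Each $B_j$ is independent of all inter-arrival times but one, so
\[
\mean[W_n;t_n\leq T]\leq n\,\mean B\ \prob\Big(t_{n-1}\leq\frac{(n-1)\mean A}{1+\delta}\Big).
\]
By Chernoff's bound, the sum of these terms is bounded uniformly in $T$. Let $M\to\infty$ and $\delta\to0$.
\end{proof}

The last lemma is a light traffic expansion of the type introduced by Reiman and Simon \cite{RS}. For multi-server queues with independent input, see Daley and Rolski \cite{DR}.

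\begin{ALemma}\label{expansion}
In the setting of Section \ref{S4}, the series in \eqref{series} converges absolutely for small $p$, and \eqref{series} holds.
\end{ALemma}

\begin{proof}
Let $\omega$ be a finite set of customers, each labelled short or long. Let $w_j(\omega)$ be the waiting time of customer $j$ when all customers outside $\omega$ are null. Define $\Delta w_j(\omega)$ as the alternating sum over subsets, as for $Y$. Then $w_j(\omega)=\sum_{\omega'\subset\omega}\Delta w_j(\omega')$.

If $|\omega|=m\geq1$, then $\Delta w_0(\omega)=0$ unless all members arrive in $[-mb_2,0)$. Indeed, a member with nonnegative index does not affect $w_0$. Nor does a member that arrives before $-mb_2$: the system fed by any subset of $\omega$ empties between that arrival and time $0$, and by (M) it is then also empty without this member.

Moreover $|\Delta w_0(\omega)|\leq2^mmb_2$. Choose $\theta$ with $\mean e^{-\theta A}\leq1/4$. Then $\prob(N((0,x])\geq n)\leq e^{\theta x}4^{-n}$, so the expected number of labelled sets of size $m$ in $[-mb_2,0)$ is at most
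\[
2^m\,\mean\,2^{N((0,mb_2])}\leq2^{m+1}e^{\theta mb_2}.
\]
Hence $\sum_{|\omega|=m}\mean|\Delta w_0(\omega)|\leq c^m$ for some constant $c$.

The steady-state waiting time is the increasing limit of the waiting times obtained by keeping only customers $-n,\dots,-1$. The labels are independent of the input. For small $p$ and $q$, dominated convergence therefore gives the absolutely convergent expansion
\[
\mean W=\sum_\omega p^{\#\text{short}}\,q^{\#\text{long}}\ \mean\,\Delta w_0(\omega).
\]
The same expansion holds for $\mean W^0$. The terms without long customers agree in the two, and those with two or more contribute $O(q^2)$.

In the terms with one long customer, use stationarity to give that customer index $0$. Their sum becomes $q\sum_Jp^{|J|}\mean\Delta X(J)$. Here $X(J)$ is the total extra waiting caused by making customer $0$ long instead of null, when $J$ is the set of short customers. We have $X(J)=X_1(J)+1_{\{S_0=b_2\}}Y(J)$, where $X_1(J)$ and $Y(J)$ depend only on the arrival epochs. In the independent version, $S_0$ is independent of these epochs. Subtracting the two expansions gives \eqref{series}.
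\end{proof}

\end{document}
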